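# When Does the Familywise Error Rate Vanish under Dependence? Sharp Conditions on Tails and Correlations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Strong correlation can drive the familywise error rate (FWER) of Bonferroni's procedure to zero as the number of hypotheses grows. Outside the normal model, this is known for one-factor and elliptically contoured statistics, under conditions on a density and a positive lower bound on the correlations. We prove it for linear combinations of independent continuous variables with arbitrary loadings and an arbitrary random scale. The correlations may have either sign: most statistics need only have a non-vanishing mean squared correlation with the others. Our tail condition is necessary as well as sufficient for this class of models. For elliptical distributions we remove all conditions on the generator, by showing that the normal is least favourable up to a factor tending to one. We then find the exact worst-case rate of convergence, with its constant, and the exact threshold on the size and number of correlations that forces a zero limit. The results extend to step-down procedures.

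***Keywords.*** Familywise error rate, Bonferroni procedure, Factor models, Elliptically contoured distributions, Step-down procedures.

## 1 Introduction

Test statistics computed from one experiment usually share sources of noise. Bonferroni's procedure remains valid under the resulting dependence, but it may spend almost none of its error budget. This paper asks when that happens.

The normal case has received most of the attention. Proschan and Shaw (2011) studied the asymptotics of Bonferroni's procedure for dependent normal statistics. For common correlation $\rho$ and level $\alpha$, Das and Bhandari (2021) gave the asymptotic bound $\alpha(1-\rho)$. Dey and Bhandari (2023) obtained a zero limit when the correlations stay above a positive constant, and Dey (2024) treated step-down procedures. More recently, Datta and Dey (2026a,b) gave asymptotically exact procedures for equicorrelated and for weakly dependent normal statistics.

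For non-normal statistics, Clarke and Hall (2009) showed that light-tailed moving averages of finite order behave like independent statistics. Under strong dependence, the most general results we know are those of Dey (2025). He proves a zero limit in the equicorrelated one-factor model when the noise density is monotone and rapidly decreasing on the positive half-line. He carries this over, under the same conditions, to positively correlated elliptical statistics and to step-down procedures.

We improve these results in three ways.

1. **General linear models.** Theorem 3.1 allows arbitrary loadings, finitely many heavy-tailed factors, a random scale, and zero or negative correlations. No density is needed. Theorem 3.2 shows that its tail condition cannot be weakened.
2. **Elliptical models.** Theorem 4.1 reduces every generator to the normal one, for every correlation matrix. Theorems 4.2 and 4.3 give the exact worst-case rate and a sharp threshold for sparse correlation.
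3. **Step-down procedures.** Their FWER vanishes without any bound on the means (Theorem 5.1). For elliptical statistics, we find how fast the means may grow while the power still vanishes (Theorem 5.2).

Earlier work passes from equicorrelation to general correlation through Slepian-type inequalities, which are not available for general linear models. Our argument has two parts instead. Light tails prevent the largest statistic from overshooting its cutoff by a fixed amount. Strong dependence prevents it from concentrating at the cutoff.

Section 2 fixes the framework. Sections 3, 4 and 5 treat linear models, elliptical models and step-down procedures. Section 6 gives examples, and Section 7 concludes. We write $\bar H=1-H$ for a cdf $H$, and $\phi,\Phi$ for the standard normal density and cdf.

## 2 Preliminaries

### 2.1 The Linear Sequence Model

We observe
$$
X_i=\mu_i+SY_i,\qquad Y_i=\sum_{k\ge1}a_{ik}\xi_k,\qquad 1\le i\le n. \tag{1}
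$$
The variables $S,\xi_1,\xi_2,\dots$ are independent, and the scale $S>0$ has an arbitrary law. Each $\xi_k$ has mean $0$, variance $1$ and a continuous cdf. This cdf is $G_k$ for $k\le r$ and $F$ for $k>r$. The integer $r\ge0$ and all these laws are fixed.

The loading vectors $a_i=(a_{ik})_k$ are unit vectors in $\ell^2$. They and the $\mu_i$ may change with $n$. Put $\rho_{ij}=\langle a_i,a_j\rangle$ and $\Sigma_n=(\rho_{ij})$. This is the correlation matrix of the $X_i$ whenever $\mathbb ES^2<\infty$.

Model (1) contains both settings of Dey (2025).

* The *equicorrelated model* $X_i=\mu_i+\sqrt{1-\rho}\,Z_i+\sqrt\rho\,U$, with independent $Z_i\sim F$ and $U\sim G$, has $r=1$ and $S=1$.
* An elliptical sequence with the same continuous null marginal for every $n$ is a normal scale mixture (Schoenberg, 1938). It has $r=0$ and $F=\Phi$.

### 2.2 The Multiple Testing Problem

We test $H_{0i}:\mu_i=0$ against $H_{1i}:\mu_i>0$ at a fixed level $\alpha\in(0,1)$. The $p$-value $P_i$ is the survival function of $SY_i$ evaluated at $X_i$. Let $\mathcal A$ be the set of true nulls, and $n_0=|\mathcal A|$. For a procedure $\mathcal T$, $R_n(\mathcal T)$ is its number of rejections, and $FWER_{\mathcal T}$ is the probability that it rejects a true null.

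### 2.3 The Bonferroni Procedure

Let $c_i$ be the least number with $\mathbb P(SY_i>c_i)=\alpha/n$. Bonferroni's procedure rejects $H_{0i}$ when $P_i\le\alpha/n$, that is, when $X_i\ge c_i$. When the null marginals coincide, we write $c$ for the common cutoff. The results we improve are the following, numbered as in the arXiv version of Dey (2025).

**Theorem 2.1** (Dey, 2025, Theorems 3.2 and 3.3). *In the equicorrelated model with $\rho\in(0,1)$, let $F$ and $G$ have densities. Suppose that $G(a)<1$ for some $a>0$, that the density $f$ of $F$ is non-increasing on $(0,\infty)$, and that $f(x)/f(x-b)\to0$ as $x\to\infty$ for every $b>0$. Then $FWER_{Bon}\to0$.*

**Theorem 2.2** (Dey, 2025, Theorems 4.1 and 5.3). *Under the same conditions on $f$ and $G$, suppose that the statistics are elliptically contoured with $\liminf\rho_{ij}>0$. Then $FWER_{Bon}\to0$. If also $\sup\mu_i<\infty$, then $\mathbb P(R_n(\mathcal T)\ge1)\to0$ for every FWER-controlling step-down procedure $\mathcal T$.*

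## 3 Limiting Bonferroni FWER under General Linear Dependence

### 3.1 Zero Limit

We say that $F$ has a *light right tail* if, for all $t,\varepsilon>0$,
$$
\bar F(x+t)\le\varepsilon\bar F(x)\quad\text{for all sufficiently large }x .
$$
Distributions that are bounded above qualify. A light left tail is defined by reflection. Our tail condition is:

**(L)** $F$ has a light right tail. In addition, either $F$ has a light left tail, or $a_{ik}\ge0$ for all $n$, all $i$ and all $k>r$.

Nothing is assumed about the tails of $G_1,\dots,G_r$ beyond finite variance. To measure dependence, put
$$
\nu_i=\frac1n\sum_{j=1}^n\rho_{ij}^2,\qquad
\omega=\lim_{\delta\downarrow0}\ \limsup_{n\to\infty}\frac{\#\{i:\nu_i<\delta\}}n .
$$
Thus $\omega$ is the limiting proportion of statistics that are only weakly correlated with the rest.

**Theorem 3.1.** *In model (1), assume (L). Under any configurations of true and false nulls,*
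$$
\limsup_{n\to\infty}FWER_{Bon}\le\alpha\,\omega .
$$
*In particular, $FWER_{Bon}\to0$ if $\omega=0$.*

**Remark 1.** Integrating the condition on $f$ in Theorem 2.1 shows that $F$ has a light right tail. Also, $\liminf\rho_{ij}>0$ implies $\omega=0$. So Theorem 3.1 contains Theorem 2.1. Taking $F=\Phi$ gives the first assertion of Theorem 2.2 without its conditions on $f$ and $G$.

The proof uses three lemmas. The first shows that lightness passes to weighted sums, uniformly in the weights. For discrete uniform summands, local tail bounds of this kind are due to Devroye and Lugosi (2008) and Keller and Klein (2019). The summation in Step 2 below is the one underlying the zero-bias transformation of Goldstein and Reinert (1997).

Call $T=\sum_ka_kZ_k$ *admissible* if the $Z_k$ are independent with cdf $F$, $\sum a_k^2\le1$, and all $a_k\ge0$ unless $F$ has a light left tail.

**Lemma 3.1.** *Let $F$ have a light right tail. For all $t,\varepsilon>0$ there is $p_0>0$ such that, for every admissible $T$ and every $x$,*
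$$
\mathbb P(T>x)\le p_0\quad\Longrightarrow\quad\mathbb P(T>x+t)\le\varepsilon\,\mathbb P(T>x).
$$

**Proof of Lemma 3.1.** *Step 1: one summand.* Let $Z\sim F$. We show that for each $\eta>0$ there is $C_\eta$ with
$$
\mathbb E[Z(Z-y)_+]\le C_\eta\bar F(y)+\eta\,\mathbb E[Z\mathbf 1_{Z>y}]\qquad\text{for all }y\in\mathbb R. \tag{2}
$$
Note that $\mathbb E[Z\mathbf 1_{Z>y}]\ge0$, because $\mathbb EZ=0$.

Choose $y_0>0$ with $\bar F(y_0)>0$ and $\bar F(y+\eta/2)\le\bar F(y)/2$ for all $y\ge y_0$. If $Z$ is bounded above, any $y_0$ slightly below its endpoint will do.

Let $y\ge y_0$. If $\bar F(y)=0$, then (2) is trivial. Otherwise, given $Z>y$, the excess $Z-y$ exceeds $j\eta/2$ with probability at most $2^{-j}$. Its first two moments are therefore at most $\eta$ and $2\eta^2$, and
$$
\mathbb E[Z(Z-y)\mid Z>y]\le\eta y+2\eta^2\le\eta\,\mathbb E[Z\mid Z>y]+2\eta^2 .
$$
For $y<y_0$, the left side of (2) is at most $1$. This is clear if $y\ge0$, while for $y<0$ it equals $1+\mathbb E[Z(y-Z)_+]\le1$. So (2) holds with $C_\eta=\max\{2\eta^2,1/\bar F(y_0)\}$. If the left tail is light, enlarge $C_\eta$ so that (2) also holds for $-Z$.

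*Step 2: high thresholds.* Let $T$ be admissible with $\sum a_k^2\le\sigma^2$. For this step, discard zero weights and absorb the signs into the $Z_k$, so that $0<a_k\le1$. Condition on all summands except the $k$th, and apply (2) with $y=(x-\sum_{l\ne k}a_lZ_l)/a_k$. This gives
$$
a_k\mathbb E[Z_k(T-x)_+]\le C_\eta a_k^2\,\mathbb P(T>x)+\eta a_k^2\,\mathbb E[Z_k\mathbf 1_{T>x}].
$$
The last expectation is non-negative, so its factor $a_k^2$ can be replaced by $a_k$. Summing over $k$, with convergence in $L^2$, we get
$$
\mathbb E[T(T-x)_+]\le C_\eta\sigma^2\,\mathbb P(T>x)+\eta\,\mathbb E[T\mathbf 1_{T>x}].
$$
Let $x>0$ with $\mathbb P(T>x)>0$, and put $e=\mathbb E[T-x\mid T>x]$. By Jensen's inequality, $e(x+e)\le C_\eta\sigma^2+\eta(x+e)$. Hence $e\le\eta+C_\eta\sigma^2/x$. Markov's inequality now gives, for all $x,t>0$,
$$
\mathbb P(T>x+t)\le\frac1t\Big(\eta+\frac{C_\eta\sigma^2}x\Big)\mathbb P(T>x). \tag{3}
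$$

*Step 3: bounded thresholds.* Suppose the lemma fails for some $t,\varepsilon$. Then there are admissible $T_j=\sum_ka_k^{(j)}Z_k$ and reals $x_j$ with
$$
\mathbb P(T_j>x_j)\to0,\qquad\mathbb P(T_j>x_j+t)>\varepsilon\,\mathbb P(T_j>x_j). \tag{4}
$$
The $x_j$ are bounded above by (3), and bounded below by Chebyshev's inequality. List the non-zero weights of $T_j$ by decreasing modulus, padding with zeros if necessary. Along a subsequence, $x_j\to x$, $a^{(j)}_k\to a_k$ for each $k$, and $\sum_k(a_k^{(j)})^2\to\sum_ka_k^2+\tau^2$ for some $\tau\ge0$.

Let $L_j\to\infty$ so slowly that $\sum_{k\le L_j}(a_k^{(j)}-a_k)^2\to0$. The later weights have modulus at most $L_j^{-1/2}$. By Lindeberg's theorem, $T_j$ converges in law to $T_\infty=\sum a_kZ_k+\tau N$, where $N$ is an independent standard normal. By (4), $T_\infty\le x$ almost surely. This forces $\tau=0$.

Given $\sigma>0$, choose $L\ge0$ with $a_1,\dots,a_L\ne0$ and $\sum_{k>L}a_k^2<\sigma^2$. Write $T_j=T_j'+T_j''$, where $T_j'$ consists of the first $L$ terms. Since $\tau=0$, we have $\operatorname{Var}T_j''\le\sigma^2$ for large $j$. Moreover,
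$$
\sum_{k\le L}a_kZ_k=\mathbb E[T_\infty\mid Z_1,\dots,Z_L]\le x .
$$
Essential suprema add over independent summands, and $a_k^{(j)}/a_k\to1$ for $k\le L$. Hence $T_j'\le x_j+t/4$ almost surely for large $j$.

Condition on $T_j'$ and apply (3) to $T_j''$, with threshold $x_j+t/2-T_j'\ge t/4$ and increment $t/2$. We obtain
$$
\mathbb P(T_j>x_j+t)\le\frac2t\Big(\eta+\frac{4C_\eta\sigma^2}t\Big)\mathbb P(T_j>x_j).
$$
Taking first $\eta$ and then $\sigma$ small contradicts (4). ∎

For $I\subseteq[n]=\{1,\dots,n\}$, define
$$
M_I=\max_{i\in I}\,(Y_i-c_i/S),\qquad M_\emptyset=-\infty .
$$
Then $FWER_{Bon}=\mathbb P(M_{\mathcal A}\ge0)$. The next lemma holds whatever the correlations are.

**Lemma 3.2.** *Under (L), $\mathbb P(M_{[n]}>t)\to0$ for every $t>0$.*

**Proof of Lemma 3.2.** Put $\zeta=(\zeta_0,\dots,\zeta_r)=(S,\xi_1,\dots,\xi_r)$ and $T_i=\sum_{k>r}a_{ik}\xi_k$. For $z_0>0$, let
$$
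\pi_i(z)=\mathbb P\Big(T_i>\frac{c_i}{z_0}-\sum_{k=1}^ra_{ik}z_k\Big),
$$
so that $\mathbb E\pi_i(\zeta)=\alpha/n$. Fix $\gamma,\varepsilon>0$. Let $B$ be the set of $z$ such that $\mathbb P(\zeta_k\ge z_k)\ge\gamma$ and $\mathbb P(\zeta_k\le z_k)\ge\gamma$ for all $k$. Then $\mathbb P(\zeta\notin B)\le2(r+1)\gamma$.

The function $\pi_i$ is monotone in each coordinate, in a direction that does not depend on the other coordinates. So $\pi_i\ge\pi_i(z)$ on some orthant with vertex $z$. If $z\in B$, that orthant has probability at least $\gamma^{r+1}$. Therefore $\pi_i(z)\le\alpha\gamma^{-r-1}/n$ on $B$.

For large $n$, Lemma 3.1 thus applies to every $T_i$, conditionally on any $\zeta\in B$. Boole's inequality gives
$$
\mathbb P(M_{[n]}>t)\le2(r+1)\gamma+\varepsilon\sum_i\mathbb E\pi_i(\zeta)=2(r+1)\gamma+\varepsilon\alpha .
$$
Since $\gamma$ and $\varepsilon$ are arbitrary, the lemma follows. ∎

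To pass from $t>0$ to $t=0$, we perturb the $\xi_k$ so that $M_I$ increases while rare events stay rare. This is in the spirit of the coupling method of Chatterjee (2019). For use in Section 5, we also record what happens under the following condition.

**(U)** The variable $a_{ik}\xi_k$ is unbounded above whenever $a_{ik}\ne0$.

**Lemma 3.3.** *Assume (L) and fix $\theta\in(0,1]$. For each $n$, let $I\subseteq[n]$ and $b\in\ell^2$ satisfy $\|b\|_2\le1$ and $\langle a_i,b\rangle\ge\theta$ for all $i\in I$. Then $\mathbb P(M_I\ge-m)\to0$ for $m=0$. Under (U), this holds for every $m\ge0$.*

**Proof of Lemma 3.3.** We may ignore those $n$ for which $I$ is empty. We treat two special cases and then combine them.

*Case A: for some $k=k_n$, $a_{ik}\ge\theta$ for all $i\in I$.* The case $a_{ik}\le-\theta$ is symmetric. Let $H$ be the cdf of $\xi_k$. It ranges over a finite set as $n$ varies.

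Replace $\xi_k$ by an independent copy $\xi_k'$. This preserves the law of $M_I$, and it raises $M_I$ by at least $\theta h$ when $\xi'_k>\xi_k+h$. Thus, for $h,\gamma>0$,
$$
\mathbb P(M_I\ge\theta h-m)\ge\mathbb E\big[\mathbf 1_{M_I\ge-m}\,\bar H(\xi_k+h)\big]
\ge\gamma\big[\mathbb P(M_I\ge-m)-\mathbb P(\bar H(\xi_k+h)<\gamma)\big].
$$
If $\theta h>m$, the left side tends to zero by Lemma 3.2. Letting $n\to\infty$ and then $\gamma\downarrow0$ gives
$$
\limsup_n\mathbb P(M_I\ge-m)\le\max_H\ \mathbb P_{\xi\sim H}\big(\bar H(\xi+h)=0\big).
$$
Under (U), the right side is zero. If $m=0$, we may let $h\downarrow0$, and the right side tends to zero because $H$ has no atoms.

*Case B: $b$ has finite support inside $\{k>r\}$, and $\beta=\max_k|b_k|\to0$.* Here $m\ge0$ is arbitrary. Since $F$ is continuous, there are disjoint compact intervals $J_-,J,J_+$, ordered from left to right, such that $J_\pm$ have positive $F$-mass and $J$ has mass at least $1-\theta^2/16$. Let $z_\pm$ be the mean of $F$ conditioned on $J_\pm$, and put $h=2(m+3)/\theta$.

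Define $\xi'$ independently for each $k$, taking $\pm$ to be the sign of $b_k$. If $b_k\neq0$ and $\xi_k\in J$, then with probability $h|b_k|/|z_\pm-\xi_k|$ draw $\xi_k'$ from $F$ conditioned on $J_\pm$. Otherwise set $\xi'_k=\xi_k$. The stated probability is at most one for large $n$.

Below, $C$ depends only on $F$ and the three intervals. The displacements $D_k=\xi_k'-\xi_k$ are independent given $(S,\xi)$, and
$$
\mathbb E[D_k\mid S,\xi]=hb_k\mathbf 1_{\xi_k\in J},\qquad\mathbb E[D_k^2\mid S,\xi]\le Ch|b_k| .
$$
The density of $\xi'_k$ with respect to $F$ differs from $1$ by at most $Ch|b_k|$. So the likelihood ratio of $(S,\xi')$ to $(S,\xi)$ has second moment at most $\prod_k(1+C^2h^2b_k^2)\le e^{C^2h^2}$. Let $M_I'$ be the maximum computed from $\xi'$. By the Cauchy–Schwarz inequality and Lemma 3.2,
$$
\mathbb P(M'_I>1)\le e^{C^2h^2/2}\,\mathbb P(M_I>1)^{1/2}\to0. \tag{5}
$$

Let $i^*$ be the first index attaining $M_I$. It is a function of $(S,\xi)$, and
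$$
M_I'\ge M_I+\sum_ka_{i^*k}D_k .
$$
Given $(S,\xi)$, the last sum has variance at most $Ch\beta\to0$. By the Cauchy–Schwarz inequality, its conditional mean is at least $h(\theta-\sqrt V)$, where $V=\sum_kb_k^2\mathbf 1_{\xi_k\notin J}$.

Since $\mathbb EV\le\theta^2/16$ and $\operatorname{Var}V\le\beta^2$, we have $\mathbb P(V\le\theta^2/4)\to1$. Hence $M_I'\ge M_I+h\theta/2-1=M_I+m+2$ with probability tending to one. Together with (5), this proves $\mathbb P(M_I\ge-m)\to0$.

*The general case.* For an integer $L\ge1$, let $K_L=\{1,\dots,r\}\cup\{k:|b_k|>1/L\}$, so that $|K_L|\le r+L^2$. Put
$$
I(L)=\Big\{i\in I:\ |a_{ik}|\ge\frac{\theta}{2(r+L^2)}\text{ for some }k\in K_L\Big\}.
$$
For fixed $L$, this is a union of at most $2(r+L^2)$ sets covered by Case A, with a smaller fixed $\theta$. So $\mathbb P(M_{I(L)}\ge-m)\to0$. This remains true with $L=L_n$ if $L_n\to\infty$ slowly enough.

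For $i\in I\setminus I(L_n)$, we have $\sum_{k\notin K_{L_n}}a_{ik}b_k\ge\theta/2$. There are finitely many such $i$. We can therefore restrict $b$ to a finite subset of the complement of $K_{L_n}$ while keeping these inner products above $\theta/3$. The restricted vector has entries of modulus at most $1/L_n$. So Case B applies to $I\setminus I(L_n)$. ∎

**Proof of Theorem 3.1.** Fix $\delta\in(0,1)$. The operator $n^{-1}\sum_ja_j\otimes a_j$ has orthonormal eigenvectors $e_l$, with eigenvalues $\lambda_l\ge0$ summing to one. In these terms,
$$
\nu_i=\sum_l\lambda_l\langle a_i,e_l\rangle^2 .
$$
Eigenvalues not exceeding $\delta/2$ contribute at most $\delta/2$ to this sum, and there are at most $2/\delta$ others. So $\nu_i\ge\delta$ implies $|\langle a_i,e_l\rangle|\ge\sqrt{\delta/2}$ for one of those others.

Thus $\{i:\nu_i\ge\delta\}$ is a union of at most $4/\delta$ sets to which Lemma 3.3 applies, with $b=\pm e_l$. Boole's inequality gives
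$$
FWER_{Bon}\le o(1)+\frac\alpha n\,\#\{i:\nu_i<\delta\}.
$$
Let $n\to\infty$ and then $\delta\downarrow0$. ∎

### 3.2 Positive Limit

The next result shows that the tail condition is necessary. It also shows that no rate of decay of the correlations can be allowed for all light-tailed $F$ at once.

**Theorem 3.2.** *Consider the equicorrelated model under the global null, with $U$ uniform on $[-\sqrt3,\sqrt3]$.*

*(a) If the right tail of $F$ is not light, then $\limsup_nFWER_{Bon}>0$ for all sufficiently small $\rho>0$.*

*(b) For every sequence $\rho_n\downarrow0$, there is an $F$ with both tails light such that $FWER_{Bon}\to1-e^{-\alpha}$ when $\rho=\rho_n$.*

**Proof of Theorem 3.2.** Divide the statistics by $\sqrt{1-\rho}$. They become $Z_i+W$ with $|W|\le\sqrt{3\rho/(1-\rho)}$. Let $c$ be their cutoff.

(a) There are $t,\gamma>0$ and $x_j\to\infty$ with $\bar F(x_j+t)>\gamma\bar F(x_j)$. Take $\rho$ so small that $|W|\le t/2$, and let $n=\lfloor\alpha/\bar F(x_j)\rfloor$. Then $c\le x_j+t/2$, so any $Z_i>x_j+t$ causes a rejection. Hence
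$$
FWER_{Bon}\ge1-\big(1-\gamma\bar F(x_j)\big)^n\to1-e^{-\gamma\alpha}.
$$

(b) Put $t_n=2\sqrt{3\rho_n/(1-\rho_n)}$. Choose a positive function $\lambda$ that increases to infinity so slowly that $\lambda(n)t_n\to0$. Take the symmetric law with hazard rate $\lambda$ on $(0,\infty)$. Let $\sigma^2$ be its variance and $F$ its standardization. Then $F$ has hazard rate $\sigma\lambda(\sigma x)\to\infty$, so both its tails are light.

Let $\bar F(x_n)=\alpha/n$. Chebyshev's inequality gives $x_n\le\sqrt{n/\alpha}$, so the hazard rate on $[x_n-t_n,x_n+t_n]$ is eventually at most $\sigma\lambda(n)$. Therefore $n\bar F(x_n\pm t_n)\to\alpha$. Since $|c-x_n|\le t_n/2$,
$$
1-F^n(x_n+t_n)\le FWER_{Bon}\le1-F^n(x_n-t_n).
$$
Both bounds tend to $1-e^{-\alpha}$. ∎

Theorems 3.1 and 3.2(a), the latter applied also to $-Z_i$, give a characterization.

**Corollary 3.1.** *Let $F$ be continuous with mean $0$ and variance $1$.*

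*(a) In the equicorrelated model, $FWER_{Bon}\to0$ for all continuous $G$ and all $\rho\in(0,1)$ if and only if $F$ has a light right tail.*

*(b) $FWER_{Bon}\to0$ in every model (1) with $\omega=0$ if and only if both tails of $F$ are light.*

**Remark 2.** Continuity cannot simply be dropped. Take $F=\Phi$ and $U=\pm1$ with equal probabilities. The expected number of false rejections tends to $2\alpha$ given $U=1$, and to $0$ given $U=-1$. So $FWER_{Bon}\to(1-e^{-2\alpha})/2$.

**Remark 3.** Theorem 3.4 in the arXiv version of Dey (2025) proposes a criterion for a positive limit, which requires $\lim F^n(C\sqrt n)<1$ for some $C>0$. Finite variance gives $n\bar F(C\sqrt n)\to0$, so that criterion is never met in this model. Theorem 3.2(a) supplies the missing examples.

## 4 Limiting Bonferroni FWER under Elliptical Dependence

In this section the generator may change with $n$. For $n\ge3$, let
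$$
X_i=\mu_i+S\,W_i,\qquad W_i=\langle a_i,\Theta\rangle. \tag{6}
$$
Here $\Theta$ is uniform on the unit sphere of $\mathbb R^n$, and the $a_i$ are unit vectors with $\langle a_i,a_j\rangle=\rho_{ij}$. The variable $S>0$ is independent of $\Theta$, and its law is arbitrary and may depend on $n$. Every elliptically contoured density with scale matrix $\Sigma_n$ arises in this way, and singular $\Sigma_n$ are allowed. Put $p(t)=\mathbb P(\Theta_1>t)$, so that $\mathbb Ep(c/S)=\alpha/n$.

Let $FWER^{N}_{Bon}$ denote the error rate for normal statistics with the same $\Sigma_n$ and the same true nulls.

**Theorem 4.1.** *There is a constant $C_\alpha$, depending only on $\alpha$, such that every model (6) satisfies*
$$
\Big(1-\frac{C_\alpha\log n}{\sqrt n}\Big)FWER_{Bon}\le FWER^N_{Bon}.
$$
*For normal scale mixtures, $FWER_{Bon}\le FWER_{Bon}^N$ for every $n$.*

The proof adapts to the sphere a monotonicity property of the density of a normal maximum; see Chernozhukov et al. (2015).

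**Proof of Theorem 4.1.** Assume $\mathcal A\ne\emptyset$, and delete repetitions among the $a_i$, $i\in\mathcal A$. Ties among the $W_i$ then have probability zero. Define $\psi$ on $[0,1]$ by
$$
\psi(p(t))=\mathbb P\big(\max_{i\in\mathcal A}W_i>t\big).
$$
Given $W_i=v$, we have $\Theta=va_i+\sqrt{1-v^2}\,\Theta'$, where $\Theta'$ is uniform on the unit sphere of $a_i^\perp$. The conditional probability that $W_i$ is the maximum is
$$
g_i(v)=\mathbb P\Big(\langle a_j,\Theta'\rangle\le\frac{(1-\rho_{ij})v}{\sqrt{1-v^2}}\ \text{ for all }j\in\mathcal A\Big),
$$
which is non-decreasing in $v$. Since $\psi(u)=\int_0^u\sum_ig_i(p^{-1}(x))\,dx$, the function $\psi$ is concave and non-decreasing, with $\psi(0)=0$. With $u=\alpha/n$, Jensen's inequality gives
$$
FWER_{Bon}=\mathbb E\,\psi(p(c/S))\le\psi(u). \tag{7}
$$
The same argument works with a standard normal vector in place of $\Theta$, the factor $\sqrt{1-v^2}$ then being absent. This proves the assertion on scale mixtures.

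Now let $N$ be standard normal in $\mathbb R^n$, let $\bar\Phi(z)=u$, and put $\Lambda=p(z/\|N\|)/u$. By concavity and monotonicity,
$$
FWER^N_{Bon}=\mathbb E\,\psi(u\Lambda)\ge\psi(u)\,\mathbb E\min(\Lambda,1). \tag{8}
$$
By Bayes' formula, $\Lambda$ is the density of the law of $\|N\|^2$ given $N_1>z$, relative to its unconditional law. So $1-\mathbb E\min(\Lambda,1)$ is the total variation distance between these two laws.

Under both laws, $\|N\|^2$ is $N_1^2$ plus an independent $\chi^2_{n-1}$ variable. The $\chi^2_{n-1}$ density is unimodal with maximum at most $C/\sqrt n$, so a shift by $x$ changes it by at most $C|x|/\sqrt n$ in total variation. Therefore
$$
1-\mathbb E\min(\Lambda,1)\le\frac C{\sqrt n}\big(\mathbb E[N_1^2\mid N_1>z]+1\big)\le\frac{C(z^2+3)}{\sqrt n}.
$$
As $z^2\le2\log(n/\alpha)$, the theorem follows from (7) and (8). ∎

Thus, for any sequence $\Sigma_n$, a zero limit in the normal case implies a zero limit for all generators, uniformly.

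We next find the rate when all correlations are at least $\rho$. We use Slepian's (1962) inequality: for a normal vector with standard marginals, increasing the correlations cannot increase the probability that the maximum exceeds a given level.

**Theorem 4.2.** *Fix $\rho\in(0,1)$ and put*
$$
\kappa=\frac{1-\sqrt{1-\rho}}{1+\sqrt{1-\rho}} .
$$
*Take the supremum over all models (6) with $\min_{i,j}\rho_{ij}\ge\rho$ and over all configurations. Then, as $n\to\infty$,*
$$
\sup FWER_{Bon}\ \sim\ \frac{\Gamma\big(\frac{1+\kappa}2\big)\,\alpha^{(1+\kappa)/2}}{\sqrt\kappa\,(4\pi\log n)^{(1-\kappa)/2}}\ n^{-\kappa}.
$$
*The equicorrelated normal model under the global null attains this equivalent.*

**Proof of Theorem 4.2.** By Theorem 4.1 and Slepian's inequality, it is enough to prove the last sentence. Put $s=\sqrt{1-\rho}$, $\lambda=s/(1+s)=(1-\kappa)/2$ and $y=\sqrt\kappa\,c$. With independent standard normals $Z_i$, let $E_n=c(\max_iZ_i-c)$. Integrating out the common factor,
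$$
FWER^N_{Bon}=\mathbb E\,\bar\Phi\Big(\frac{c-s\max_iZ_i}{\sqrt\rho}\Big)=\mathbb E\,\bar\Phi\big(y-\lambda E_n/y\big).
$$
The normal hazard rate is increasing and lies between $x$ and $x+1/x$ for $x>0$. Since $n\bar\Phi(c)=\alpha$, this has three consequences.

* $E_n$ converges in law to a variable $E$ with cdf $\exp(-\alpha e^{-x})$.
* $\mathbb P(E_n>x)\le\alpha e^{-x}$ for $x\ge0$.
* The ratio $\bar\Phi(y-\lambda x/y)/\bar\Phi(y)$ tends to $e^{\lambda x}$ locally uniformly. For large $n$ it is at most $\max(1,e^{x/2})$ for all $x$, because $\lambda<1/2$.

Uniform integrability gives
$$
FWER_{Bon}^N/\bar\Phi(y)\to\mathbb Ee^{\lambda E}=\alpha^\lambda\,\Gamma(1-\lambda).
$$
Finally, $e^{-c^2/2}\sim\sqrt{2\pi}\,c\,\alpha/n$ and $c^2\sim2\log n$. Hence
$$
\bar\Phi(y)\sim\kappa^{-1/2}(4\pi\log n)^{(\kappa-1)/2}(\alpha/n)^\kappa ,
$$
and the result follows. ∎

A zero limit does not require most of the correlations to be large. Say that $\Sigma_n$ has *property $(\delta,d)$* if, for each $i$, at least $d$ indices $j\ne i$ satisfy $|\rho_{ij}|\ge\delta$.

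**Theorem 4.3.** *Let $1\le d_n\le n/2$ be integers, and let $0<\delta_n\le\bar\delta<1$. Then $FWER_{Bon}\to0$ for every sequence of models (6) with property $(\delta_n,d_n)$ if and only if*
$$
\delta_n\sqrt{\log n}-\sqrt{\log(n/d_n)}\to\infty. \tag{9}
$$

For fixed $\delta$ and $d_n=\lfloor n^\beta\rfloor$, condition (9) reads $\beta>1-\delta^2$.

**Proof of Theorem 4.3.** By Theorem 4.1, we need only consider normal statistics under the global null. Drop the subscripts on $\delta$ and $d$, and put $y=\sqrt{2\log(n/d)}>1$. Since $c=\sqrt{2\log n}+o(1)$, condition (9) says that $\delta c-y\to\infty$.

*Sufficiency.* Call $j\neq i$ a neighbour of $i$ if $|\rho_{ij}|\ge\delta$. Fix $K\ge1$, and draw $m=\lceil Kn/d\rceil$ indices independently and uniformly. A given $i$ has no neighbour among them with probability at most $e^{-K}$. So some deterministic set $D$ of at most $m$ indices contains a neighbour of all but at most $ne^{-K}$ indices.

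Put $t=\sqrt{2\log(2mK)}\le y+\sqrt{2\log(4K^2)}$. Then $\mathbb P(\max_{j\in D}|X_j|>t)\le1/K$.

Let $j\in D$ be a neighbour of $i$. Given $X_i=x\ge c$, the variable $\operatorname{sign}(\rho_{ij})X_j$ is normal with mean at least $\delta c$ and variance at most one. Once $\delta c>t$, it follows that
$$
\mathbb P(X_i\ge c,\ |X_j|\le t)\le\frac\alpha n\,\bar\Phi(\delta c-t).
$$
Consequently,
$$
FWER_{Bon}\le\frac1K+\alpha e^{-K}+\alpha\,\bar\Phi(\delta c-t).
$$
Let $n\to\infty$ and then $K\to\infty$.

*Necessity.* Suppose that $\delta c-y\le B$ along a subsequence, for some $B\ge0$. Form $m=\lfloor n/(2d)\rfloor\ge n/(4d)$ groups from independent standard normals $U_l$ and $Z_i$. Group $l$ consists of $d$ copies of $U_l$ and $d$ statistics $\delta U_l+\sqrt{1-\delta^2}\,Z_i$. Any remaining statistics are copies of $U_1$. Property $(\delta,d)$ holds.

Let $X=\delta U+\sqrt{1-\delta^2}\,Z$ be a statistic of the second kind. The function $q(v)=\mathbb P(X\ge c\mid U=v)$ is increasing, so
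$$
\frac\alpha n\ge q(y-1)\,\bar\Phi(y-1)\ge q(y-1)\,\phi(y)=\frac{d\,q(y-1)}{n\sqrt{2\pi}} .
$$
Thus $dq(v)\le3$ for $v\le y-1$. Since $1-e^{-x}\ge x/4$ on $[0,3]$, each group produces a rejection with probability at least
$$
\frac d4\,\mathbb E\big[q(U)\mathbf 1_{U\le y-1}\big]=\frac{d\alpha}{4n}\,\gamma_n,\qquad\gamma_n=\mathbb P(U\le y-1\mid X\ge c).
$$
Given $X=x$, we have $U\sim N(\delta x,1-\delta^2)$. Also, $\mathbb P(X\le c+1\mid X\ge c)\to1$. Along the subsequence, therefore,
$$
\liminf\gamma_n\ge\Phi\Big(-\frac{B+2}{\sqrt{1-\bar\delta^2}}\Big)>0 .
$$
The groups are independent, so $FWER_{Bon}\ge1-e^{-\alpha\gamma_n/16}$. This does not tend to zero. ∎

## 5 Limiting FWER of Step-down Procedures

A step-down procedure $\mathcal T$ has cutoffs $u_1\le\dots\le u_n$. It goes through the ordered $p$-values and keeps rejecting until it first meets $P_{(j)}>u_j$. Gordon and Salzman (2008) proved that control of the FWER at level $\alpha$ under arbitrary dependence requires
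$$
u_j\le\frac{\alpha}{n-j+1},\qquad1\le j\le n. \tag{10}
$$
Equality gives the procedure of Holm (1979). Throughout this section, $\mathcal T$ satisfies (10).

**Theorem 5.1.** *In model (1), assume (L).*

*(a) Suppose that $n_0\to\infty$ and that $\omega$, computed from the true nulls alone, is zero. Then $FWER_{\mathcal T}\to0$, however large the non-null means are.*

*(b) Suppose that (U) holds, that $\mu^\star=\sup_{n,i}\mu_i<\infty$, and that $\#\{i:\nu_i<\delta\}$ stays bounded for some $\delta>0$. Then $\mathbb P(R_n(\mathcal T)\ge1)\to0$.*

**Proof of Theorem 5.1.** (a) We follow Holm's argument. The first true null in the ordering has rank $j\le n-n_0+1$, and a false rejection requires $P_{(j)}\le u_j\le\alpha/n_0$. So $FWER_{\mathcal T}$ is at most the FWER of Bonferroni's procedure applied to the true nulls alone. Now use Theorem 3.1.

(b) Any rejection requires $X_i\ge c_i$ for some $i$, and hence $M_{[n]}\ge-\mu^\star/S$. For $m>0$,
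$$
\mathbb P(R_n(\mathcal T)\ge1)\le\mathbb P(S<\mu^\star/m)+\mathbb P(M_{[n]}\ge-m).
$$
Cover $\{i:\nu_i\ge\delta\}$ as in the proof of Theorem 3.1. Treat each remaining index as a singleton, with $b=a_i$. Lemma 3.3 then shows that the last term tends to zero. Let $m\to\infty$. ∎

**Remark 4.** Normal scale mixtures satisfy (L) and (U). So part (b) gives the second assertion of Theorem 2.2, with no conditions on $f$ and $G$ and with a weaker condition on $\Sigma_n$.

Condition (U) cannot be omitted. In the equicorrelated model with bounded $U$, let every $\mu_i$ equal the length of the range of $\sqrt\rho\,U$. Holm's procedure then rejects whenever some $Z_i$ exceeds the upper $\alpha/n$ quantile of $F$. This event has limiting probability $1-e^{-\alpha}$.

For elliptical statistics, the means may even grow in proportion to the cutoff.

**Theorem 5.2.** *In model (6), suppose that $\min_{i,j}\rho_{ij}\ge\rho\in(0,1)$ and $\max_i\mu_i\le\theta c$, where $\theta<1-\sqrt{1-\rho}$. Then $\mathbb P(R_n(\mathcal T)\ge1)\to0$. The constant $1-\sqrt{1-\rho}$ cannot be increased.*

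**Proof of Theorem 5.2.** Choose $\varepsilon\in(0,1)$ with $(1-\theta)(1-\varepsilon)>\sqrt{1-\rho}$, and put $t_n=(1-\varepsilon)\sqrt{2\log n/n}$. A rejection requires $\max_iW_i\ge(1-\theta)c/S$. Hence
$$
\mathbb P(R_n(\mathcal T)\ge1)\le\mathbb P(c/S\le t_n)+\mathbb P\big(\max_iW_i\ge(1-\theta)t_n\big). \tag{11}
$$
Write $\Theta=N/\|N\|$ with $N$ standard normal. Then
$$
p(t_n)\ge\bar\Phi\big((1-\varepsilon^2)\sqrt{2\log n}\big)-\mathbb P\big(\|N\|>(1+\varepsilon)\sqrt n\big).
$$
The last probability is exponentially small, so $np(t_n)\to\infty$. By Markov's inequality applied to $p(c/S)$, the first term in (11) is at most $\alpha/(np(t_n))\to0$.

Slepian's inequality gives $\max_i\langle a_i,N\rangle\le(\sqrt{1-\rho}+o_P(1))\sqrt{2\log n}$. Since $\|N\|/\sqrt n\to1$ in probability, the second term in (11) also tends to zero.

For sharpness, take equicorrelated normal statistics with all $\mu_i=\theta c$. Then $\max_iX_i/c\to\theta+\sqrt{1-\rho}$ in probability. If this limit exceeds one, Holm's procedure rejects with probability tending to one. ∎

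## 6 Examples and Discussion

**Noise distributions.** Both tails are light for every continuous law with bounded support, for finite normal mixtures, and for densities proportional to $\exp(-|x/\sigma|^q)$ with $q>1$. They are not light for the Laplace, logistic and Student laws. Such laws may still serve as the factors $G_1,\dots,G_r$ when their variance is finite. Multivariate $t$ statistics are covered through the scale $S$.

**Correlation structures.** Let the statistics form a fixed number of uncorrelated blocks of comparable size, with $|\rho_{ij}|\ge\delta$ inside each block. Then $\omega=0$, although $\liminf\rho_{ij}>0$ fails. Model (1) also includes the statistics obtained by projecting one vector of independent errors onto $n$ fixed directions, as in marginal screening. These are in general neither one-factor nor elliptical.

**Two-sided tests.** Adjoining the vectors $-a_i$ leaves every $\nu_i$ unchanged. So Theorem 3.1 also holds for equal-tailed two-sided tests when both tails of $F$ are light.

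**Speed of convergence.** The arXiv version of Dey and Bhandari (2023) suggests an approximation of order $n^{-\rho/(1-\rho)}$ for the equicorrelated normal FWER. Theorem 4.2 shows that the true decay is considerably slower, as the exponents below indicate.

| $\rho$ | 0.1 | 0.3 | 0.5 | 0.7 | 0.9 |
|---|---|---|---|---|---|
| $\kappa$ | 0.026 | 0.089 | 0.172 | 0.292 | 0.519 |
| $\rho/(1-\rho)$ | 0.111 | 0.429 | 1 | 2.333 | 9 |

## 7 Concluding Remarks

The vanishing of the Bonferroni FWER does not rest on normality, exchangeability or positive correlation. For strongly dependent linear models, it holds throughout the class exactly when the noise has light tails. For elliptical models, the normal case decides the question for all generators at once, and it determines the worst-case rate.

Our necessary and sufficient conditions concern classes of models. A particular model can have a zero limit without satisfying them, and we do not give a criterion for each individual sequence $\Sigma_n$. Theorem 3.1 also comes without a rate. Finding rates under quantitative tail assumptions, and treating step-up procedures in model (1), are natural next problems.
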